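\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Distributed Online Bandit Submodular Maximization\\ with Horizon-Independent Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents that repeatedly choose actions under a partition matroid of rank $\kappa$ on $N$ actions and observe only their joint submodular reward. The best known $(1-1/e)$-regret bounds for efficient algorithms grow as $T^{2/3}$, even in the centralized case. We give a polynomial-time distributed algorithm whose regret is $\tO(\kappa^{13/3}N^{5/3})$ for all horizons $T$ simultaneously. A simpler version has regret $\tO((\kappa N)^{1/3}T^{2/3})$. Both guarantees hold with high probability against adaptive adversaries. The agents share only random numbers and never sample an infeasible set. We also prove the lower bound $\Omega(\min\{N^{1/3}T^{2/3},N^{5/3}\})$ for $\kappa^2\le N\le\kappa!$ and $T\ge N$. In this range, the minimax regret against adaptive adversaries is thus determined up to a polynomial in $\kappa$ and $\log N$.
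\end{abstract}

\section{Introduction}

Many coordination tasks, such as placing sensors or assigning robots to regions, ask a team to select actions whose joint value has diminishing returns. If each agent has its own actions and its own budget, the task is monotone submodular maximization under a partition matroid. Unless $\mathrm{P}=\mathrm{NP}$, the best constant ratio attainable in polynomial time is $1-1/e$ \cite{feige,calinescu,fw}. Online algorithms are therefore compared with this fraction of the best fixed decision.

In the multi-agent online setting, Zhang et al.\ \cite{zhang25} reach this ratio when marginal gains can be queried. Du, Liu, Zhu, Ye and Sun \cite{du}, whose problem we adopt, build on \cite{zhang19} to obtain regret $\mathcal{O}(T^{4/5})$ with full information and $\mathcal{O}(T^{8/9})$ with bandit feedback. Their bandit method evaluates the objective at additional sets, of which $\mathcal{O}(T^{7/9})$ are infeasible in expectation. Under a saturation condition, they show that other sum-preserving roundings cannot reduce this number within their scheme.

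Better rates are known for a centralized learner that plays only feasible sets. Let $N$ be the number of actions and $\kappa$ the rank. Wan et al.\ \cite{wan23} obtain $\mathcal{O}(T^{2/3}\log T)$ regret for partition matroids. Wan and Zhang \cite{wz} obtain $(\kappa^2N)^{1/3}T^{2/3}$, up to logarithms, for all matroids, and Quinn and Aggarwal \cite{qa} remove the logarithms. To our knowledge, this is also the best polynomial-time bound for partition matroids. Treating every feasible set as an arm \cite{auer} removes the dependence on $T$, but both the regret and the running time then become exponential in $\kappa$.

For a single cardinality constraint, the $T^{2/3}$ rate has recently been surpassed. There the ratio $1-(1-1/\kappa)^\kappa$ exceeds $1-1/e$ by $\Theta(1/\kappa)$, and this margin can pay for exploration. In this way Nikolaou and Terzi \cite{nt} obtain regret $\tO(\kappa\sqrt{NT})$, and Quinn and Aggarwal \cite{qa} obtain $\mathcal{O}(\min\{(\kappa N)^{1/3}T^{2/3},\kappa^3N\})$. We borrow from these works the principle of converting a margin into bounded regret. It does not apply directly to partition matroids, where the margin available from single exchanges can be smaller than $1/\kappa!$ (see Sec.~\ref{sec:lower}).

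This paper makes the following contributions.
\begin{enumerate}[(i)]
\item We give a distributed algorithm with regret $\tO((\kappa N)^{1/3}T^{2/3})$ and no sampling violations (Theorem~\ref{thm:vanilla}). Up to logarithms, this saves a factor $\kappa^{1/3}$ over \cite{wz,qa} on partition matroids.
\item We show that exchanging two actions at once creates an inverse-polynomial margin, and that good pairs can be learned from rounds in which the agents do not explore. This gives our main result, a regret bound $\tO(\kappa^{13/3}N^{5/3})$ that does not depend on $T$ (Theorem~\ref{thm:main}).
\item We prove that both $N^{1/3}T^{2/3}$ and $N^{5/3}$ are necessary against adaptive adversaries. Against oblivious adversaries we prove the lower bound $\Omega(\min\{\sqrt{NT},N^{4/3}\})$. Hence the linear dependence on $N$ known for cardinality constraints cannot extend to partition matroids (Theorem~\ref{thm:lower}).
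\end{enumerate}

\noindent{\bf Notations:} We write $[n]=\{1,\dots,n\}$, $\alpha=1-1/e$, $\cS+v=\cS\cup\{v\}$ and $f(v\mid\cS)=f(\cS+v)-f(\cS)$. Indicators are written $\one\{\cdot\}$. For a distribution $p$ and a function $G$, let $\langle p,G\rangle=\sum_vp(v)G(v)$. The symbol $\tO$ hides logarithms of $\kappa$ and $N$, but never of $T$.

\section{Problem Statement and Preliminaries}

\subsection{Distributed Online Submodular Maximization}

There are $I$ agents on a connected graph $\mathcal{G}$ of diameter $d(\mathcal{G})$. Agent $i$ owns a set $\A_i$ of $N_i$ actions and has a budget $\kappa_i\in[N_i]$. The sets $\A_i$ partition $\A$, and the feasible family is
\[
\mathcal{I}=\{\cS\subseteq\A:\ |\cS\cap\A_i|\le\kappa_i\ \text{ for all } i\in[I]\}.
\]
Put $N=\sum_iN_i$ and $\kappa=\sum_i\kappa_i$. The numbers $N_i,\kappa_i$ are known to all agents. We assume $\kappa\ge2$, since $\kappa=1$ is the ordinary multi-armed bandit.

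Each objective $f^t:2^{\A}\to\mathbb{R}_{\ge0}$ is normalized, monotone and submodular. Equivalently, $f^t(\emptyset)=0$ and $f^t(v\mid\cS)\ge f^t(v\mid\cS')\ge0$ for all $v\in\A$ and $\cS\subseteq\cS'$. After scaling by a known upper bound, $f^t\le1$ on $\mathcal{I}$.

In round $t$ the agents execute a joint decision $\cS^t\in\mathcal{I}$ and, as in \cite{du}, all receive the reward $y^t=f^t(\cS^t)$. We allow no other evaluation of $f^t$, so sampling violations cannot occur. An \emph{adaptive} adversary may choose $f^t$ from everything that happened before round $t$, but does not see the random draws of round $t$ or later rounds. An \emph{oblivious} adversary fixes the sequence in advance. The regret is
\[
\R_T=\alpha\,\OPT_T-\sum_{t=1}^Tf^t(\cS^t),\qquad \OPT_T=\max_{\cS\in\mathcal{I}}\sum_{t=1}^Tf^t(\cS).
\]

Our algorithms use the network only to distribute common random numbers. These do not depend on the feedback, so one agent can generate them and relay them ahead of time. If messages move one hop per round, the agents idle for the first $d(\mathcal{G})$ rounds. This adds at most $d(\mathcal{G})\le\kappa$ to the regret, and we omit this term below.

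\subsection{Slots and Non-Oblivious Local Search}

Following \cite{wan23}, we divide the budgets into $\kappa$ \emph{slots}. Agent $i$ owns $\kappa_i$ of them, and $i(s)$ is the owner of slot $s\in[\kappa]$. A \emph{profile} $\ba=(a_s)_{s\in[\kappa]}$ satisfies $a_s\in\A_{i(s)}$, with repetitions allowed. For $J\subseteq[\kappa]$, the set $a_J=\{a_s:s\in J\}$ is feasible. We write $a_{-s}$ and $a_{-ss'}$ when $J$ omits only the indicated slots, and $f(\ba)=f(a_{[\kappa]})$. By monotonicity, $\OPT_T$ is attained by a profile.

Fix a function $f$ and two profiles $\ba,\bo$. For $j\in[\kappa]$, define
\[
\Delta_j=\operatorname*{avg}_{s,J}\big[f(a_J+o_s)-f(a_J+a_s)\big],\qquad
c_j=j\binom{\kappa}{j}\int_0^1e^{z-1}z^{j-1}(1-z)^{\kappa-j}\,dz,
\]
where the average is over all slots $s$ and all $(j-1)$-subsets $J$ of $[\kappa]\setminus\{s\}$. Since $c_j$ is the mean of $e^{z-1}$ under a Beta density, $c_j\in[1/e,1]$. The next lemma is a slot version of the non-oblivious local search inequality of Filmus and Ward \cite{fw}.

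\begin{lemma}\label{lem:fw}
If $f$ is normalized, monotone and submodular, then $\alpha f(\bo)\le f(\ba)+\sum_{j=1}^\kappa c_j\Delta_j$.
\end{lemma}
\begin{proof}
See Appendix I-A.
\end{proof}

\section{Algorithm with Feasible Probes}

\subsection{Distributed Online Algorithm: A Basic Version}

By Lemma~\ref{lem:fw}, it is enough to keep the cumulative value of $\sum_jc_j\Delta_j$ small. In Algorithm~\ref{alg:one}, each agent does this by learning one distribution over its own actions. In occasional \emph{probe} rounds, only a random set of slots acts, and the resulting reward updates all agents at once. The use of a random number of draws and of occurrence counts follows \cite{nt}. We multiply weights by $1/(1-\xi)$, in place of the factor $e^{\xi}$ of \cite{auer}, because this leads directly to a high-probability bound that scales with the rewards. Throughout, $H=\sum_{j=1}^\kappa1/j$.

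\begin{algorithm}[ht]
\caption{-- Distributed online algorithm (feasible probes)}\label{alg:one}
\textbf{Input:} $\varepsilon\in(0,1/20]$; step-size $\eta=\varepsilon/(4N)$; weights $w_j(v)=c_j$.
\begin{algorithmic}[1]
\State Each agent $i$ lets $p_i$ be uniform on $\A_i$.
\For{$t=1,2,\dots$}
\State Each agent $i$ sets $x(v)=(1-\varepsilon)p_i(v)+\varepsilon/N_i$ for $v\in\A_i$, and draws $a_s$ from this distribution independently for each of its slots.\label{ln:draw}
\State By a common draw, the round is a \emph{probe} with probability $\varepsilon$, and \emph{plain} otherwise.
\State \textbf{Plain:} execute $a_{[\kappa]}$.
\State \textbf{Probe:} by common draws, choose $j\in[\kappa]$ with probability $1/(jH)$ and a uniform $j$-subset $J\subseteq[\kappa]$. Execute $a_J$ and observe $y$. For $v\in\A_i$, agent $i$ sets
\[
\xi(v)=\frac{\eta\,w_j(v)\,y\,|\{s\in J:a_s=v\}|}{\kappa_i\,x(v)},\qquad p_i(v)\leftarrow\frac{p_i(v)}{1-\xi(v)},
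\]
and then normalizes $p_i$.\label{ln:probe}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

For a confidence level $\delta\in(0,1)$, which the algorithms do not need to know, let $\Lambda=\ln(3N^8/\delta)$.

\begin{theorem}\label{thm:vanilla}
Against any adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:one} satisfies
\[
\R_T\le8\varepsilon\,\OPT_T+5\kappa NH\Lambda/\varepsilon^2\qquad\text{for all }T\ge1.
\]
For a given $T$, the choice $\varepsilon=\min\{1/20,(\kappa NH\ln N/T)^{1/3}\}$ yields
\[
\E\Big[\max_{t\le T}\R_t\Big]\le68\,(\kappa NH\ln N)^{1/3}\,T^{2/3}.
\]
\end{theorem}
\begin{proof}
See Appendix II-C.
\end{proof}

For fixed $\varepsilon$, only the term $8\varepsilon\,\OPT_T$ grows with time. We cancel it in the next section.

\section{Removing the Dependence on the Horizon}

\subsection{A Pair Exchange Inequality}

For profiles $\ba,\bo$, let
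\[
\Psi=\operatorname*{avg}_{s\ne s'}f(a_{-ss'}+o_s+o_{s'})
\]
be the average value after two slots are exchanged. For $0\le\theta\le1/(20\kappa^2)$, put
\begin{equation}\label{eq:coef}
\sigma=\theta\kappa(\kappa-1),\qquad
c_j^\theta=c_j-\theta\kappa(\kappa-2)\one\{j=\kappa\}-\sigma\one\{j=\kappa-1\}.
\end{equation}
Then $\sigma\le1/20$ and $c_j^\theta\in[0,1]$.

\begin{theorem}\label{thm:pair}
If $f$ is normalized, monotone and submodular and $0\le\theta\le1/(20\kappa^2)$, then
\[
(\alpha+\theta)f(\bo)\le(1+\theta-\sigma)f(\ba)+\sigma\Psi+\sum_{j=1}^\kappa c_j^\theta\Delta_j.
\]
\end{theorem}
\begin{proof}
See Appendix I-B.
\end{proof}

Suppose that neither kind of exchange helps, that is, $\sum_jc_j^\theta\Delta_j\le0$ and $\Psi\le f(\ba)$. Then $\ba$ attains the ratio $(\alpha+\theta)/(1+\theta)$, which exceeds $\alpha$ by about $\theta/e$.

\subsection{Distributed Online Algorithm with Pair Exchanges}

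To use Theorem~\ref{thm:pair}, the agents must compete with every pair exchange in
\[
\Pi=\{(s,v,s',v'):\ s\ne s',\ v\in\A_{i(s)},\ v'\in\A_{i(s')}\}.
\]
Testing these exchanges in dedicated rounds would take a number of rounds quadratic in $N$. We instead estimate their values from the plain rounds, which already sample pairs of actions. This fails for actions that are rarely drawn. We therefore set
\[
\rho=\frac1{160\kappa^2N},\qquad b(v)=\min\Big\{1,\frac{\rho}{x(v)}\Big\},
\]
and call $v$ \emph{visible} in the current round if $x(v)\ge\rho$. For $\pi=(s,v,s',v')$, the profile $\pi(\ba)$ is obtained from $\ba$ by writing $v$ in slot $s$ if $v$ is visible, and $v'$ in slot $s'$ if $v'$ is visible. The corresponding importance weights are
\[
\ell_s(v)=\begin{cases}\one\{a_s=v\}/x(v),&\text{if $v$ is visible},\\ 1,&\text{otherwise}.\end{cases}
\]
The pair learner performs poorly on actions with large $b(v)$. We compensate by giving exactly these actions a bonus in the probe update. Offsetting importance-weighting errors in this manner is in the spirit of \cite{auer,corral}. The pair learner itself uses the Prod rule of \cite{prod}.

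\begin{algorithm}[ht]
\caption{-- Distributed online algorithm (pair exchanges)}\label{alg:two}
\textbf{Input:} $\varepsilon\in(0,1/20]$; $0\le\theta\le\min\{40\varepsilon,1/(20\kappa^2)\}$; $\eta=\varepsilon/(4N)$; $\sigma$ and $c_j^\theta$ as in \eqref{eq:coef}.
\begin{algorithmic}[1]
\State Let each $p_i$ be uniform on $\A_i$, and let $q$ be uniform on $\Pi$.
\For{$t=1,2,\dots$}
\State Form $x$ and draw $\ba$ as in Line~\ref{ln:draw} of Algorithm~\ref{alg:one}.
\State Independently, the round is a \emph{probe}, an \emph{exchange}, or \emph{plain}, with probabilities $\varepsilon$, $\sigma$, and $\nu=1-\varepsilon-\sigma$.
\State \textbf{Probe:} run Line~\ref{ln:probe} of Algorithm~\ref{alg:one} with $w_j(v)=c_j^\theta+2\sigma b(v)\one\{j=\kappa\}$.
\State \textbf{Exchange:} draw $\pi\sim q$ and execute the actions of $\pi(\ba)$.
\State \textbf{Plain:} execute $a_{[\kappa]}$ and observe $y$. For each $\pi=(s,v,s',v')$, set
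\[
\zeta(\pi)=\rho^2\,y\,\ell_s(v)\,\ell_{s'}(v'),\qquad q(\pi)\leftarrow q(\pi)\big(1+\zeta(\pi)\big),
\]
and then normalize $q$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
In Algorithm~\ref{alg:one}, agent $i$ maintains only $p_i$. In Algorithm~\ref{alg:two}, all draws use the common random numbers, and each agent keeps a copy of $(p_1,\dots,p_I,q)$ indexed by action labels. The copies stay equal because the reward is common, so no consensus step is needed. As $|\Pi|\le\kappa^2N^2$, a round takes $\mathcal{O}(\kappa^2N^2)$ arithmetic operations per agent.
\end{remark}

\subsection{Regret Analysis}

Fix a round with objective $f$, and let $\E_{\ba}$ average over the profile drawn from the current $x$. Define
\[
F=\E_{\ba}f(\ba),\qquad V(\pi)=\E_{\ba}f(\pi(\ba)),\qquad u(v)=\E_{\ba}f(a_{-s}+v),
\]
where $s$ is any slot of the owner of $v$. The choice of $s$ is immaterial, since the slots of one agent are identically distributed. For a comparison profile $\bo$, define
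\[
\bar\Delta_j=\E_{\ba}\Delta_j,\qquad\bar\Psi=\E_{\ba}\Psi,\qquad\Gamma=\frac{2\sigma}{\kappa}\sum_{s=1}^\kappa b(o_s)u(o_s).
\]
A superscript $t$ indicates the round. The next two lemmas describe the two learners in Algorithm~\ref{alg:two}. The term $\Gamma^t$ enters them with opposite signs.

\begin{lemma}\label{lem:single}
With probability at least $1-\delta/3$, for all $T$ and all profiles $\bo$,
\[
\sum_{t=1}^T\Big(\sum_{j=1}^\kappa c_j^\theta\bar\Delta_j^t+\Gamma^t\Big)\le5\varepsilon\sum_{t=1}^TF^t+2\varepsilon\,\OPT_T+\frac{4\kappa NH\Lambda}{\varepsilon^2}.
\]
\end{lemma}
\begin{proof}
See Appendix II-A.
\end{proof}

\begin{lemma}\label{lem:double}
With probability at least $1-\delta/3$, for all $T$ and all profiles $\bo$,
\[
\sum_{t=1}^T\big(\sigma\bar\Psi^t-\Gamma^t\big)\le\sigma\sum_{t=1}^T\langle q^t,V^t\rangle+\frac{2\sigma\Lambda}{\rho^2}.
\]
\end{lemma}
\begin{proof}
See Appendix II-B.
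\end{proof}

Combining these lemmas with Theorem~\ref{thm:pair} gives the main result.

\begin{theorem}\label{thm:main}
Let $\varepsilon=(\kappa^5N)^{-1/3}/800$ and $\theta=40\varepsilon$. Against any adaptive adversary, Algorithm~\ref{alg:two} executes only feasible sets and, with probability at least $1-\delta$, satisfies
\[
\sup_{T\ge1}\R_T\le C\,\kappa^{13/3}N^{5/3}H\ln(3N^8/\delta),
\]
where $C=4\cdot10^6$. In particular, $\E[\sup_T\R_T]=\mathcal{O}(\kappa^{13/3}N^{5/3}\log\kappa\log N)$.
\end{theorem}
\begin{proof}
See Appendix II-C.
\end{proof}

Given $T$, running the algorithm with the smaller guarantee yields
\begin{equation}\label{eq:both}
\E[\R_T]\le\tO\Big((\kappa N)^{1/3}\min\{T,\kappa^6N^2\}^{2/3}\Big).
\end{equation}
The algorithms can also be run under full information, so \eqref{eq:both} improves the dependence on $T$ in both feedback models of \cite{du}.

\section{Lower Bounds on the Regret}\label{sec:lower}

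The following bounds apply to every algorithm that executes one feasible set per round and observes only its value. The algorithm may be centralized and may use unlimited computation.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $\kappa$ agents each have budget one and $n$ actions, where $N=\kappa n\ge N_0$ and $\kappa^2\le N\le\kappa!$. For every $T\ge N$ and every algorithm:
\begin{enumerate}[i)]
\item some adaptive adversary forces $\E[\R_T]\ge c\,N^{1/3}\min\{T,N^2\}^{2/3}$;
\item some oblivious adversary forces $\E[\R_T]\ge c\min\{\sqrt{NT},N^{4/3}\}$.
\end{enumerate}
In both cases, all objectives are $\{0,1\}$-valued coverage functions.
\end{theorem}
\begin{proof}
See Appendix III.
\end{proof}

Statement i) matches \eqref{eq:both} up to a polynomial in $\kappa$ and $\log N$. For $n=2^\kappa$, for example, the two bounds differ by a factor polylogarithmic in $N$ at every $T\ge N$. The adversary uses its adaptivity only to decide when to switch to the zero function.

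The construction starts from a coverage function with a hidden optimum $\bo$. On feasible sets, a single hidden action is indistinguishable from an ordinary one. A profile of ordinary actions thus has $\Delta_j=0$ for every $j$, yet its ratio is at most $\alpha+1/\kappa!$. We then perturb the function in two ways. Under the first, such a profile slightly exceeds the benchmark, and under the second it falls slightly short. Until a hidden pair is found, which takes order $N^2$ rounds, the two can be told apart only by leaving slots empty.

Hiding an optimum from sets that meet it in few elements goes back to Nemhauser and Wolsey \cite{nw}, and factorial weights related to ours occur in the study of covering games \cite{gairing}. The cost of playing small sets also drives the $T^{2/3}$ lower bound of Tajdini, Jain and Jamieson \cite{tjj}. Their bound concerns a greedy benchmark and does not apply to $(1-1/e)$-regret.

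\section{Conclusion}

Under partition matroid constraints, the bandit $(1-1/e)$-regret can be bounded by a polynomial in the problem size, uniformly in time and without sampling violations. Against adaptive adversaries, the exponents of $N$ and $T$ in \eqref{eq:both} are optimal. We have not determined the optimal power of $\kappa$, and our constants are large. For oblivious adversaries, a gap remains between $N^{4/3}$ and $N^{5/3}$. General matroids, and agents without common randomness, are not covered by our analysis.

\section*{Appendix I: Proofs Pertaining to the Exchange Inequalities}

\subsection*{A\quad Proof of Lemma~\ref{lem:fw}}

Let $g_j$ be the average of $f(a_J)$ over $|J|=j$, so that $g_0=0$ and $g_\kappa=f(\ba)$. For $j\in[\kappa]$, let $m_j=\Delta_j+g_j-g_{j-1}$. This is the average of $f(o_s\mid a_J)$ over $s\notin J$ and $|J|=j-1$. Set $m_0=m_{\kappa+1}=0$. For every $J$, monotonicity and submodularity give
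\[
f(\bo)\le f(a_J)+\sum_sf(o_s\mid a_J)\le f(a_J)+\sum_sf(o_s\mid a_{J\setminus\{s\}}).
\]
Averaging over $|J|=j$, we obtain
\begin{equation}\label{eq:Uj}
f(\bo)\le U_j:=g_j+j\,m_j+(\kappa-j)\,m_{j+1},\qquad0\le j\le\kappa.
\end{equation}

Let $\omega_j=\binom\kappa j\int_0^1e^{z-1}z^j(1-z)^{\kappa-j}dz$. Then $\sum_{j=0}^\kappa\omega_j=\alpha$. Since $(\kappa-j+1)\binom{\kappa}{j-1}=j\binom\kappa j$, we also have $j\omega_j+(\kappa-j+1)\omega_{j-1}=c_j$. The polynomial $\varphi(z)=\sum_jg_j\binom\kappa jz^j(1-z)^{\kappa-j}$ has derivative $\sum_{j\ge1}(g_j-g_{j-1})\,j\binom\kappa jz^{j-1}(1-z)^{\kappa-j}$. Hence
\[
\sum_{j=0}^\kappa\omega_jg_j+\sum_{j=1}^\kappa c_j(g_j-g_{j-1})=\int_0^1e^{z-1}(\varphi+\varphi')\,dz=\varphi(1)-\varphi(0)/e=f(\ba).
\]
It follows that
\begin{equation}\label{eq:comb}
\sum_{j=0}^\kappa\omega_jU_j=\sum_{j=0}^\kappa\omega_jg_j+\sum_{j=1}^\kappa c_jm_j=f(\ba)+\sum_{j=1}^\kappa c_j\Delta_j.
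\end{equation}
The lemma follows from \eqref{eq:Uj} and \eqref{eq:comb}.\qed

\subsection*{B\quad Proof of Theorem~\ref{thm:pair}}

For every slot $s$,
\[
f(\bo)\le f(a_{-s}+o_s)+\sum_{s'\ne s}f(o_{s'}\mid a_{-s}+o_s)\le f(a_{-s}+o_s)+\sum_{s'\ne s}f(o_{s'}\mid a_{-ss'}+o_s).
\]
The average of $f(a_{-s}+o_s)$ is $g_\kappa+\Delta_\kappa$, and that of $f(a_{-ss'}+o_s)$ is $g_{\kappa-1}+\Delta_{\kappa-1}$. Therefore
\[
f(\bo)\le U':=g_\kappa+\Delta_\kappa+(\kappa-1)(\Psi-g_{\kappa-1}-\Delta_{\kappa-1}).
\]
As $U_\kappa=g_\kappa+\kappa(\Delta_\kappa+g_\kappa-g_{\kappa-1})$, the term $g_{\kappa-1}$ cancels in
\begin{equation}\label{eq:diff}
\kappa U'-(\kappa-1)U_\kappa=g_\kappa+\kappa(\kappa-1)(\Psi-g_\kappa-\Delta_{\kappa-1})-\kappa(\kappa-2)\Delta_\kappa.
\end{equation}
Moreover, $\omega_\kappa\ge1/(e(\kappa+1))\ge\theta(\kappa-1)$. Thus
\[
\sum_{j<\kappa}\omega_jU_j+\big(\omega_\kappa-\theta(\kappa-1)\big)U_\kappa+\theta\kappa U'
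\]
is a nonnegative combination of upper bounds on $f(\bo)$, with total weight $\alpha+\theta$. By \eqref{eq:comb} and \eqref{eq:diff}, it equals the right-hand side of the claimed inequality.\qed

\section*{Appendix II: Proofs Pertaining to Algorithms~\ref{alg:one} and~\ref{alg:two}}

With $\theta=0$, Algorithm~\ref{alg:two} executes the same decisions as Algorithm~\ref{alg:one}, so we analyze only Algorithm~\ref{alg:two}. Let $\E_t$ denote expectation conditional on the rounds before $t$ and on $f^t$. Put $\xi=0$ outside probe rounds and $\zeta=0$ outside plain rounds. Note that $\nu\ge0.9$.

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta'$ with probability at most $\delta'$.

\begin{lemma}\label{lem:ville}
Let $z_t\in(0,1]$ be determined before round $t$, with $z_1=1/M$. Let $X_t$ be bounded and determined by the end of round $t$. If $z_t/z_{t+1}\le1-X_t$ for all $t$, then with probability at least $1-\delta'$ we have $\sum_{t\le T}\E_tX_t\le\ln(M/\delta')$ for all $T$.
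\end{lemma}
\begin{proof}
Since $(1-r)e^r\le1$ for all real $r$, the process $(z_1/z_{T+1})\exp(\sum_{t\le T}\E_tX_t)$ is a nonnegative supermartingale starting at $1$. Apply Ville's inequality and $z_{T+1}\le1$.
\end{proof}

\subsection*{A\quad Proof of Lemma~\ref{lem:single}}

\emph{The update.} We have $0\le w_j(v)\le1.1$ and $x(v)\ge\varepsilon/N$, so $0\le\xi(v)\le1.1\eta N/\varepsilon<1/2$. Hence the normalizer $Z=\langle p_i,1/(1-\xi)\rangle$ lies between $1$ and $1+\langle p_i,\xi\rangle+2\langle p_i,\xi^2\rangle$. Consequently,
\[
\frac{p_i^t(v)}{p_i^{t+1}(v)}=(1-\xi(v))Z\le Z-\xi(v)\le1-\xi(v)+\langle p_i,\xi\rangle+2\langle p_i,\xi^2\rangle.
\]
Apply Lemma~\ref{lem:ville} to each action with $\delta'=\delta/(3N)$. With probability at least $1-\delta/3$, for all $T$, $i$ and $v\in\A_i$,
\begin{equation}\label{eq:mw}
\sum_{t\le T}\E_t\big[\xi^t(v)-\langle p_i^t,\xi^t\rangle-2\langle p_i^t,(\xi^t)^2\rangle\big]\le\Lambda.
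\end{equation}
We evaluate these terms in a fixed round. Let $\bar f=\frac1N\sum_vf(\{v\})$, and note that $u(v)\le F+f(\{v\})$.

\emph{First moment.} For a slot $s$ and $v\in\A_{i(s)}$, let $u_j(v)=\E f(a_J+v)$ and $h_{s,j}=\E f(a_J)$. Here the expectation is over $\ba$ and a uniform $(j-1)$-subset $J$ of $[\kappa]\setminus\{s\}$. By symmetry $u_j(v)$ does not depend on which slot of the owner is used, and $u_\kappa=u$. In a probe round, the probability that the probe has size $j$ and contains a given slot is $\frac1{jH}\cdot\frac j\kappa=\frac1{\kappa H}$. Therefore
\begin{equation}\label{eq:first}
\E_t\xi(v)=\frac{\varepsilon\eta}{H}G(v),\qquad G(v):=\frac1\kappa\sum_{j=1}^\kappa w_j(v)u_j(v).
\end{equation}

Let $B_s=\frac1\kappa\sum_jc_j^\theta h_{s,j}$. By monotonicity, $G\ge B_s$ on $\A_{i(s)}$. With $g_j$ as in Appendix I-A, put $A=\sum_jc_j^\theta\,\E_{\ba}[g_j-g_{j-1}]$, so that $0\le A\le F$. The definitions give
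\[
\sum_s\big(G(o_s)-B_s\big)=A+\sum_jc_j^\theta\bar\Delta_j+\Gamma,\qquad
\sum_s\sum_{v\in\A_{i(s)}}x(v)\big(G(v)-B_s\big)=A+\beta,
\]
where, using $x(v)b(v)\le\rho$ and $\sigma\le40\varepsilon\kappa^2$,
\[
\beta=\frac{2\sigma}\kappa\sum_s\sum_{v\in\A_{i(s)}}x(v)b(v)u(v)\le2\sigma\rho N(F+\bar f)\le\frac\varepsilon2(F+\bar f).
\]
Since $p_i(v)\le(1+2\varepsilon)x(v)$, we have $\sum_s(\langle p_{i(s)},G\rangle-B_s)\le(1+2\varepsilon)(A+\beta)$. Subtracting yields
\begin{equation}\label{eq:lin}
\sum_s\big(G(o_s)-\langle p_{i(s)},G\rangle\big)\ge\sum_jc_j^\theta\bar\Delta_j+\Gamma-\varepsilon(3F+\bar f).
\end{equation}

\emph{Second moment.} In a probe round, $y^2\le f(\ba)$. Each slot lies in $J$ with probability $1/H$, independently of $\ba$. With $s,s'$ ranging over the slots of agent $i$,
\[
\sum_{v\in\A_i}\frac{|\{s\in J:a_s=v\}|^2}{x(v)}\le\sum_{s,s'}\one\{s\in J\}\frac{\one\{a_{s'}=a_s\}}{x(a_s)}.
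\]
The expectation of $f(\ba)\one\{a_{s'}=a_s\}/x(a_s)$ equals $\sum_{v\in\A_i}u(v)$ if $s'=s$, and equals $\E_{\ba}f(a_{-s'})\le F$ otherwise. Using $w_j(v)^2p_i(v)/x(v)\le1.1^3<2$, we obtain
\[
\kappa_i\,\E_t\langle p_i,\xi^2\rangle\le\frac{2\varepsilon\eta^2}{H}\Big(\sum_{v\in\A_i}u(v)+(\kappa_i-1)F\Big).
\]
Sum over the agents and use $\kappa\le N$ and $4\eta N=\varepsilon$. This gives
\begin{equation}\label{eq:second}
2\sum_s\E_t\langle p_{i(s)},\xi^2\rangle\le\frac{\varepsilon\eta}H\cdot\varepsilon(2F+\bar f).
\end{equation}

\emph{Conclusion.} Sum \eqref{eq:mw} over the slots with $v=o_s$, divide by $\varepsilon\eta/H$, and insert \eqref{eq:first}--\eqref{eq:second}. Then
\[
\sum_{t\le T}\Big(\sum_jc_j^\theta\bar\Delta_j^t+\Gamma^t\Big)\le\varepsilon\sum_{t\le T}(5F^t+2\bar f^t)+\frac{\kappa H\Lambda}{\varepsilon\eta}.
\]
Singletons are feasible, so $\sum_{t\le T}\bar f^t\le\OPT_T$. The event \eqref{eq:mw} does not depend on $\bo$, so the bound holds for all $\bo$ at once.\qed

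\subsection*{B\quad Proof of Lemma~\ref{lem:double}}

Since $\zeta\ge0$,
\[
\frac{q^t(\pi)}{q^{t+1}(\pi)}=\frac{1+\langle q,\zeta\rangle}{1+\zeta(\pi)}\le1-\zeta(\pi)+\zeta(\pi)^2+\langle q,\zeta\rangle.
\]
Let $\pi=(s,v,s',v')$. Independence of the slots gives $\E_t\zeta(\pi)=\nu\rho^2V(\pi)$. As $y^2\le y$, we also have $\E_t\zeta(\pi)^2\le\nu\rho^2W(\pi)$, where
\[
W(\pi)=\rho^2\,\E_{\ba}\big[f(\ba)\,\ell_s(v)^2\ell_{s'}(v')^2\big].
\]
Apply Lemma~\ref{lem:ville} to each of the at most $N^4$ elements of $\Pi$, with $\delta'=\delta/(3N^4)$. With probability at least $1-\delta/3$, for all $T$ and $\pi$,
\begin{equation}\label{eq:prod}
\sum_{t\le T}\big(V^t(\pi)-W^t(\pi)-\langle q^t,V^t\rangle\big)\le\frac{\Lambda}{\nu\rho^2}\le\frac{2\Lambda}{\rho^2}.
\end{equation}

Let $P(\pi)=\E_{\ba}f(a_{-ss'}+v+v')$. Monotonicity and submodularity give $P(\pi)\le u(v)+u(v')$. We claim that
\begin{equation}\label{eq:bias}
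P(\pi)\le V(\pi)-W(\pi)+b(v)u(v)+b(v')u(v').
\end{equation}

\textbf{Case i):} both actions are visible. Then $V=P$ and $W=b(v)b(v')P\le b(v)u(v)+b(v')u(v')$.

\textbf{Case ii):} exactly one is visible, say $v$. Then $V=u(v)$, $W=\rho\,b(v)u(v)$ and $b(v')=1$. The right-hand side of \eqref{eq:bias} is at least $u(v)+u(v')$.

\textbf{Case iii):} neither is visible. Then $V-W=(1-\rho^2)F\ge0$ and $b(v)=b(v')=1$, with the same conclusion.

Now average \eqref{eq:prod} and \eqref{eq:bias} over $\pi=(s,o_s,s',o_{s'})$ with $s\ne s'$, and multiply by $\sigma$. The term $P(\pi)$ becomes $\sigma\bar\Psi$, and the last two terms of \eqref{eq:bias} become $\Gamma$. The lemma follows.\qed

\subsection*{C\quad Proofs of Theorems~\ref{thm:vanilla} and~\ref{thm:main}}

Put $\bar Y=\sum_{t\le T}\E_ty^t$, $Y=\sum_{t\le T}y^t+\Lambda/\varepsilon$ and $\Phi=\sum_{t\le T}F^t$. For $y\in[0,1]$ we have $e^{-\varepsilon y}\le1-\varepsilon(1-\varepsilon)y$. Hence $\exp\big(\varepsilon\sum_{t\le T}[(1-\varepsilon)\E_ty^t-y^t]\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/3$,
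\begin{equation}\label{eq:conc}
(1-\varepsilon)\bar Y\le Y\qquad\text{for all }T.
\end{equation}
Assume that \eqref{eq:conc} and the events of Lemmas~\ref{lem:single} and~\ref{lem:double} hold. Fix $T$ and a profile $\bo$ attaining $\OPT_T$. Probe rewards are nonnegative, so
\begin{equation}\label{eq:reward}
\bar Y\ge\nu\Phi+\sigma\sum_{t\le T}\langle q^t,V^t\rangle.
\end{equation}
Apply $\E_{\ba}$ to Theorem~\ref{thm:pair} in each round, sum over the rounds, and use the two lemmas. The terms $\Gamma^t$ cancel. With $\mathcal{E}=4\kappa NH\Lambda/\varepsilon^2+2\sigma\Lambda/\rho^2$, we get
\begin{align*}
(\alpha+\theta-2\varepsilon)\OPT_T&\le(1+\theta-\sigma+5\varepsilon)\Phi+\sigma\sum_{t\le T}\langle q^t,V^t\rangle+\mathcal{E}\\
&\le Y+\varepsilon\bar Y+(\theta+6\varepsilon)\Phi+\mathcal{E},
\end{align*}
where the second line uses \eqref{eq:reward} and \eqref{eq:conc}.

If $Y\ge\alpha\OPT_T$, then $\R_T\le\Lambda/\varepsilon$. Otherwise, \eqref{eq:conc} and \eqref{eq:reward} show that both $\bar Y$ and $\Phi$ are at most $Y/(0.95\cdot0.9)\le0.8\,\OPT_T$. The last display then gives $\alpha\OPT_T-Y\le(7.6\varepsilon-\theta/5)\OPT_T+\mathcal{E}$. Since $\theta\le40\varepsilon$, in both cases
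\begin{equation}\label{eq:master}
\R_T\le\Big(8\varepsilon-\frac\theta5\Big)\OPT_T+\frac{5\kappa NH\Lambda}{\varepsilon^2}+\frac{2\sigma\Lambda}{\rho^2}.
\end{equation}
This holds for all $T$ with probability at least $1-\delta$. The algorithm does not depend on $\delta$, so integrating the tail gives bounds in expectation with $\Lambda$ replaced by $1+\ln(3N^8)\le12\ln N$.

For Theorem~\ref{thm:vanilla}, take $\theta=\sigma=0$ in \eqref{eq:master}. If $\varepsilon=(\kappa NH\ln N/T)^{1/3}$, then $\OPT_T\le T$ gives the expectation bound with constant $8+60$. Otherwise $T\le20^3\kappa NH\ln N$, and the bound follows from $\R_t\le t$.

For Theorem~\ref{thm:main}, the parameters are admissible because $N\ge\kappa$ implies $\theta\le1/(20\kappa^2)$. The first term of \eqref{eq:master} vanishes. The other two sum to at most $(5\cdot800^2H+2560)\,\kappa^{13/3}N^{5/3}\Lambda$. Every executed set consists of entries of a profile and is therefore feasible.\qed

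\section*{Appendix III: Proofs Pertaining to Theorem~\ref{thm:lower}}

\subsection*{A\quad The Instances}

Throughout, $N$ is sufficiently large and $\gamma\in[N^{-1/2},1/100]$. The assumptions imply $n\ge\sqrt N\ge\kappa$ and $1/\kappa!\le\gamma/100$. Draw hidden actions $o_i\in\A_i$ uniformly and independently, and let $\A_i^-=\A_i\setminus\{o_i\}$.

Put $Q=\sum_{l=0}^\kappa1/l!\le e$. Let $B\subseteq[\kappa]$ be random with law $\lambda(B)=(\kappa-|B|)!/(\kappa!\,Q)$, so that $\PP(|B|=l)=1/(l!\,Q)$. The \emph{core set} is $\bigcup_{i'\in B}\A_{i'}^-$, together with $o_i$ for a uniform $i\notin B$ if $B\ne[\kappa]$.

For each type $\iota\in\{0,1\}$, we let $f^t(\cS)=\one\{\cS\cap Z^t\ne\emptyset\}$. Given $\bo$, the sets $Z^t$ are independent and are drawn from the following mixture.
\begin{itemize}
\item In both types, with probability $1/2$, $Z^t$ is a core set.
\item In type $0$, with probability $\gamma$, $Z^t=\A_i$ for a uniform $i$.
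\item In type $1$, with probability $\gamma$, $Z^t=\{o_i\}$ for a uniform $i$. With a further probability $\gamma$, $Z^t=\A_{i'}^-+o_i$ for a uniform pair $i\ne i'$.
\item Otherwise, $Z^t=\emptyset$.
\end{itemize}
Let $\mu_\iota(\cS)$ be the mean of $f^t(\cS)$ given $\bo$. Clearly $\mu_\iota\le3/4$.

\emph{The means.} Fix a feasible $\cS$ and put $j=|\cS|$ and $r(\cS)=1-j/\kappa$. Let $M$ be the set of agents whose hidden action lies in $\cS$, let $m=|M|$, and let $L$ be the set of the other $j-m$ agents represented in $\cS$. For $i\notin B$, the core construction picks $(B,i)$ with probability $\lambda(B)/(\kappa-|B|)=\lambda(B+i)$. Hence $\cS$ meets the core set with probability
\[
\PP(B\cap L\ne\emptyset)+\E\big[|B\cap M|\,\one\{B\cap L=\emptyset\}\big].
\]
Let $\phi(j)=\PP(B\cap[j]\ne\emptyset)=\PP(B\cap(L\cup M)\ne\emptyset)$. The displayed probability exceeds $\phi(j)$ by
\[
\E\big[(|B\cap M|-1)^+\,\one\{B\cap L=\emptyset\}\big]\le\E\binom{|B\cap M|}{2}\le\frac{m(m-1)}{2\kappa(\kappa-1)},
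\]
since $\E[|B|(|B|-1)]\le1$. The remaining sets contribute $\gamma j/\kappa$ to $\mu_0(\cS)$. To $\mu_1(\cS)$ they contribute
\[
\gamma\Big(\frac m\kappa+\frac{j-m}\kappa+\frac{m(\kappa-1-j+m)}{\kappa(\kappa-1)}\Big)=\frac{\gamma j}\kappa+\gamma\,\frac{m(\kappa-j)+m(m-1)}{\kappa(\kappa-1)}.
\]
Define $\mu_*(\cS)=\phi(j)/2+\gamma j/\kappa$, which does not depend on $\bo$. Using $\kappa-1\ge\kappa/2$, we conclude that
\begin{equation}\label{eq:chi}
0\le\chi_\iota(\cS):=\mu_\iota(\cS)-\mu_*(\cS)\le\frac{m(m-1)}{\kappa^2}+\frac{2\iota\gamma\,m\,r(\cS)}{\kappa}.
\end{equation}

\emph{The gaps.} Each singleton $B$ has probability at least $1/(e\kappa)$, and $\phi(\kappa)=1-1/Q\le\alpha$. Thus $j/(e\kappa)\le\phi(j)\le\alpha-r(\cS)/e$, and
\begin{equation}\label{eq:mustar}
\frac{j}{6\kappa}\le\mu_*(\cS)\le\frac\alpha2+\gamma-\frac{r(\cS)}6.
\end{equation}
Also, $\mu_\iota(\bo)=\frac12\big(1-\frac1{\kappa!Q}\big)+(1+\iota)\gamma$. Since $1-\alpha<0.37$, $2\alpha-1>0.26$ and $1/\kappa!\le\gamma/100$,
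\begin{equation}\label{eq:gap}
\alpha\mu_0(\bo)-\mu_0(\cS)\ge\frac{r(\cS)}6-\frac\gamma2-\chi_0(\cS),\qquad
\alpha\mu_1(\bo)-\mu_1(\cS)\ge\frac\gamma4-\chi_1(\cS).
\end{equation}

\emph{The information.} For fixed $\cS$ and uniform $\bo$, the count $m$ is binomial with mean $j/n\le1$. Its factorial moment of order $l$ is at most $(j/n)^l$. Hence $\E m^2\le2j/n$ and $\E[m^2(m-1)^2]\le7(j/n)^2$. By \eqref{eq:chi},
\begin{equation}\label{eq:gain}
\E_{\bo}\,\chi_\iota(\cS)\le\frac1{n^2}+\frac{2\gamma}n\le\frac{3\gamma}{\sqrt N}.
\end{equation}
The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. For $j\ge1$, \eqref{eq:mustar} therefore gives $\mathrm{kl}(\mu_*,\mu_\iota)\le24\kappa\chi_\iota^2/j$, so
\begin{equation}\label{eq:kl}
\E_{\bo}\,\mathrm{kl}\big(\mu_*(\cS),\mu_\iota(\cS)\big)\le\frac{24\kappa}{j}\Big(\frac{14j^2}{n^2\kappa^4}+\frac{16\iota\gamma^2j\,r(\cS)^2}{n\kappa^2}\Big)\le\frac{336}{N^2}+\frac{384\,\iota\gamma^2r(\cS)}{N}.
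\end{equation}
For $j=0$, both means vanish and the divergence is zero.

Fix an algorithm. Let $\PP_\iota$ be the joint law of $\bo$, the algorithm's randomness and the rewards under type $\iota$. Let $\PP_*$ be this law when the rewards are instead Bernoulli with means $\mu_*(\cS^t)$. In this appendix, $\E_0,\E_1,\E_*$ denote the corresponding expectations. Under $\PP_*$ the run is independent of $\bo$, so \eqref{eq:gain} and \eqref{eq:kl} apply to each $\cS^t$ conditionally on the run. Write
\[
D_t=\sum_{t'\le t}r(\cS^{t'}),\qquad X_t^\iota=\sum_{t'\le t}\chi_\iota(\cS^{t'}).
\]
Appending zero functions does not change the regret. It therefore suffices to prove statement i) for $N\le T\le10^{-5}N^2$, and statement ii) for $N\le T\le10^{-6}N^{5/3}$.

\subsection*{B\quad Proof of Statement i)}

Take $\gamma=(N/T)^{1/3}/100$. For large $N$ this is admissible and $\gamma T\ge64$. Let $\tau_0$ be the first $t$ with $D_t\ge24\gamma T$ or $t=T$, so that $D_{\tau_0}\le25\gamma T$. By the chain rule and \eqref{eq:kl}, the laws restricted to the run up to $\tau_0$ (and to $\bo$) satisfy
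\[
\mathrm{KL}(\PP_*\,\|\,\PP_\iota)\le\frac{336\,T}{N^2}+\frac{9600\,\gamma^3T}{N}\le\frac1{32}.
\]
By Pinsker's inequality, their total variation distance is at most $1/8$. Consider the events
\[
\Omega_0=\{D_{\tau_0}\ge24\gamma T,\ X^0_{\tau_0}<\gamma T/64\},\qquad
\Omega_1=\{D_{\tau_0}<24\gamma T,\ X^1_{\tau_0}<\gamma T/64\}.
\]
By \eqref{eq:gain} and Markov's inequality, $\PP_*(X_T^\iota\ge\gamma T/64)\le192/\sqrt N\le1/8$. Hence some type $\iota$ has $\PP_*(\Omega_\iota)\ge3/8$, and so $\PP_\iota(\Omega_\iota)\ge1/4$.

The adversary uses this type up to and including the first round $\tau$ with $\tau=\tau_0$ or $X_\tau^\iota\ge\gamma T/64$. Afterwards it uses the zero function. Then $X_\tau^\iota\le\gamma T/64+1\le\gamma T/32$ always, and $\tau=\tau_0$ on $\Omega_\iota$. The event $\{t\le\tau\}$ is determined before round $t$, so
\[
\E[\R_T]\ge\E_\iota\sum_{t\le\tau}\big(\alpha\mu_\iota(\bo)-\mu_\iota(\cS^t)\big).
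\]
We now apply \eqref{eq:gap}. If $\iota=0$, then $\E_0D_\tau\ge6\gamma T$, and the regret is at least $\gamma T-\gamma T/2-\gamma T/32$. If $\iota=1$, then $\tau=T$ on $\Omega_1$, and the regret is at least $\gamma T/16-\gamma T/32$. In both cases, $\E[\R_T]\ge\gamma T/32=N^{1/3}T^{2/3}/3200$.\qed

\subsection*{C\quad Proof of Statement ii)}

Take $\gamma=\sqrt{N/T}/1000$, which is admissible, and use no stopping. Since $T\le10^{-6}N^{5/3}$, we have $T/N^2\le10^{-6}\gamma$. Let $K_\iota=\mathrm{KL}(\PP_*\|\PP_\iota)$ over all $T$ rounds. Choose $\iota=0$ if $\E_*D_T>24\gamma T$, and $\iota=1$ otherwise. In either case, \eqref{eq:kl} gives
\[
K_\iota\le\frac{336\,T}{N^2}+\frac{384\cdot24\,\gamma^3T}{N}\le\frac\gamma{50}.
\]
For any random variable $X\in[0,T]$, the triangle inequality in $L^2$ gives
\[
\big|\sqrt{\E_*X}-\sqrt{\E_\iota X}\big|^2\le T\int\big(\sqrt{d\PP_*}-\sqrt{d\PP_\iota}\big)^2\le TK_\iota.
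\]
Thus each of $\E_*X$ and $\E_\iota X$ is at most twice the other plus $2TK_\iota$. With \eqref{eq:gain}, this yields
\[
\E_\iota X_T^\iota\le6\gamma T/\sqrt N+\gamma T/25\le\gamma T/10.
\]
If $\iota=1$, then \eqref{eq:gap} gives $\E[\R_T]\ge\gamma T/4-\gamma T/10$. If $\iota=0$, then $\E_0D_T\ge\E_*D_T/2-TK_0\ge11\gamma T$, and \eqref{eq:gap} gives $\E[\R_T]\ge\gamma T$. In both cases, $\E[\R_T]\ge\gamma T/10=10^{-4}\sqrt{NT}$. The objectives are drawn independently of the algorithm's randomness, so some fixed sequence attains this bound.\qed

\end{document}
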